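# Sharp Depth Dependence of the Local Lipschitz Constant of Smooth Deep Networks at Random Initialization and after Lazy Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Evangelidis and Krahmer (2026) bounded the local Lipschitz constant of Gaussian networks with smooth activations independently of the width $m$, both at initialization and under weight perturbations of spectral norm at most $R/\sqrt m$. Their bounds grow exponentially with the depth $L$, and they left open whether this can be improved. We remove the exponential factor for their entire class of activations. On a fixed input ball, the Lipschitz constant of a sufficiently wide network is $\mathcal O(\sqrt{d_{\rm in}}+\sqrt{d_{\rm out}}+LR)$, and this order is attained by tanh. The required width is of order $Ld_{\rm in}+L^2+L^3R^2$. The first and last of these terms are necessary, and far below width $L^3R^2$ the Lipschitz constant can be superpolynomial in the depth. Our bounds also remain width independent on input balls of radius $\sqrt m$, where the pre-activations are of order one.

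## 1. Introduction

Large neural networks are often more stable than the norms of their weights suggest. A square Gaussian layer has spectral norm close to two, yet it nearly preserves the length of any fixed vector. Over $L$ layers, the gap between these two descriptions becomes exponential. Which of them governs the worst-case behavior of a network matters for both generalization and adversarial robustness.

The *Lipschitz constant* makes this question precise. For smooth activations, Evangelidis and Krahmer (2026) showed that it does not grow with the width, even when the weights move as they do in lazy training. Their argument multiplies the spectral norms of the hidden layers, which produces a factor $2^{\mathcal O(L)}$. They name the improvement of this factor as an open direction and give no lower bounds.

### 1.1. Contribution

We keep their architecture, initialization, activation class and lazy training class. Write $d$ for the input dimension, $\Lambda$ for the input radius and $\beta$ for the smoothness of the activation. The nonlinearity enters our main bound through the single parameter
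$$\nu:=L\beta\Lambda/\sqrt m .$$

1. At initialization, the Lipschitz constant is $\mathcal O(\sqrt{d\log(e+\nu)}+\sqrt{d_{\rm out}})$ once $m\gtrsim Ld\log(e+\nu)$. The exponential factor disappears, and the earlier factor $\beta\Lambda$ is divided by $\sqrt m$ and moved inside a logarithm.

2. Lazy training adds only $\mathcal O(LR(1+\nu))$, provided that also $m\gtrsim L^3R^2(1+\nu)^2$.

3. For bounded $\nu$, we prove that both the bound and the width condition are optimal. For scalar outputs and large width, we also identify the leading constant for every activation with $\phi'(0)\neq0$.

**Comparison to existing bounds:** Table 1 lists the closest results. Only the last two rows allow the weights to move.

*Table 1.* Bounds for $d_{\rm out}=1$ at a fixed confidence level. The last two rows take $\beta\Lambda=\mathcal O(1)$.

| Result | Activation | Sufficient width | Initialization | Lazy training |
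|---|---|---|---|---|
| Dirksen et al. (2026) | ReLU | $dL^6\log(eL)$ | $\Theta(\sqrt{d\log(eL)})$ | – |
| Dick et al. (2026) | tanh, on $[0,1]^d$ | $L^3d^2\log(ed)$ | $\mathcal O(\sqrt d)$ | – |
| Evangelidis & Krahmer (2026) | Smooth | $d+L^2\log m+R^2$ | $2^{\mathcal O(L)}\sqrt d$ | $2^{\mathcal O(L)}(\sqrt d+LR)$ |
| **This work** | Smooth | $Ld+L^2+L^3R^2$ | $\mathcal O(\sqrt d)$ | $\mathcal O(\sqrt d+LR)$ |

### 1.2. Organization

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 explains the method, and Section 6 lists what remains open. All proofs are in Appendices A–D.

## 2. Related Work

**Lipschitz constants of random networks:** Geuchen et al. (2025) treated ReLU networks by conditioning on the hidden layers and regarding the output layer as a Gaussian process. Evangelidis and Krahmer use this reduction, and so do we. Dirksen et al. (2026) found the exact order for wide zero-bias ReLU networks at initialization.

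Dick et al. (2026) obtained a depth-independent bound for scalar tanh networks at initialization, using nets of tangent directions. They also cover fixed biases and higher derivatives, which we do not. Their cube corresponds to $\Lambda\asymp\sqrt d$. For zero biases, Theorem 4.1 lowers the width needed for their Lipschitz estimate from $L^3d^2\log(ed)$ to $L^2d$.

**Techniques:** Gaussian widths were followed through random ReLU layers by Giryes et al. (2016) and Dirksen et al. (2022). Allen-Zhu et al. (2019) proved, at finitely many inputs, that products of ReLU Jacobians have norm $\mathcal O(\sqrt L)$ and tolerate weight perturbations that are polynomially small in $L$. Lemma A.3 below is a form of the classical Chevet–Gordon comparison. Appendix C bounds a product process of the kind studied by Mendelson (2016), using a theorem of Dirksen (2015). Reducing products of Gaussian matrices to chi variables, as in Appendix D, is a classical device; see Newman (1986).

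## 3. Preliminaries and Overview

### 3.1. Notation and Definitions

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ the Frobenius norm. The letters $C,c$ denote positive universal constants that may change from line to line. The letter $g$ denotes a standard Gaussian vector, independent of everything else. The *radius* and *Gaussian width* of a compact set $S$ are
$$r(S):=\sup_{v\in S}\|v\|,\qquad w(S):=\mathbb E_g\sup_{v\in S}\langle g,v\rangle .$$

### 3.2. Network Architecture and Assumptions

Let $W_1\in\mathbb R^{m\times d}$, $W_2,\dots,W_L\in\mathbb R^{m\times m}$ and $W_{L+1}\in\mathbb R^{d_{\rm out}\times m}$. Given perturbations $E=(E_1,\dots,E_{L+1})$ of the same shapes, set
$$x_0=x,\qquad x_\ell=\phi\big((W_\ell+E_\ell)x_{\ell-1}\big),\qquad f_E(x)=\sqrt m\,(W_{L+1}+E_{L+1})x_L .$$
The following assumptions hold throughout.

**Assumption 3.1.** (Activation) We have $\phi(0)=0$ and $|\phi'|\le1$, and $\phi'$ is $\beta$-Lipschitz for some $\beta>0$.

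**Assumption 3.2.** (Initialization) All entries of $W_1,\dots,W_{L+1}$ are independent $\mathcal N(0,1/m)$ variables.

### 3.3. Network Jacobian and Lazy Training

Put $D_\ell=\operatorname{diag}\phi'((W_\ell+E_\ell)x_{\ell-1})$. The Jacobian $J_E(x)$ of $f_E$ acts on a vector $y$ through
$$v_0=y,\qquad v_\ell=D_\ell(W_\ell+E_\ell)v_{\ell-1},\qquad J_E(x)y=\sqrt m\,(W_{L+1}+E_{L+1})v_L. \tag{1}$$
Fix $R\ge0$ and $\Lambda>0$. We call $E$ *admissible* if $\|E_\ell\|\le R/\sqrt m$ for every $\ell$, and study
$$\operatorname{Lip}_R:=\sup_{E\text{ admissible}}\ \sup_{\|x\|\le\Lambda}\|J_E(x)\| .$$
This is the largest Lipschitz constant, on the ball of radius $\Lambda$, of a member of the lazy training class of Evangelidis and Krahmer. It dominates the Lipschitz constant on every subset of the ball. The supremum covers perturbations that depend on all the initial weights, and $R=0$ corresponds to initialization.

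## 4. Main Results

### 4.1. Lipschitz Constant Bound at Initialization

**Theorem 4.1.** *Let $u\ge0$.*

*(a) If $m\ge CL(d\log(e+\nu)+u^2)$, then with probability at least $1-3e^{-u^2}$,*
$$\operatorname{Lip}_0\le C\Big(\sqrt{d\log(e+\nu)}+\sqrt{d_{\rm out}}+u\Big).$$

*(b) For every width, with probability at least $1-e^{-u^2}$,*
$$\operatorname{Lip}_0\le C(1+L\beta\Lambda)^{1/4}\,e^{2L(4d+u^2)/m}\big(\sqrt d+\sqrt{d_{\rm out}}+u\big).$$

The earlier bound is of order $(4^L\beta\Lambda+2^L)(\sqrt d+u)+2^L\sqrt{d_{\rm out}}$. Part (b) is included to cover networks too narrow for part (a).

### 4.2. Lipschitz Constant Bound During Lazy Training

Our main result contains Theorem 4.1(a) as the case $R=0$.

**Theorem 4.2.** *Let $R,u\ge0$ and*
$$K_\star:=\sqrt{d\log(e+\nu)}+LR(1+\nu)+u .$$
*If $m\ge CLK_\star^2$, then with probability at least $1-3e^{-u^2}$,*
$$\operatorname{Lip}_R\le C\big(K_\star+\sqrt{d_{\rm out}}\big).$$

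For fixed $\Lambda$, typical pre-activations in the first layer are of order $m^{-1/2}$. They are of order one when $\Lambda=\sqrt m$, and there the earlier bounds grow like $\sqrt m$. Theorem 4.2 remains width independent in that regime, with $\nu=L\beta$.

For small $\nu$, we can drop every relation between $m$ and $d$, or alternatively track the leading constant. Set
$$\lambda:=1+\sqrt{Ld/m},\qquad \gamma:=|\phi'(0)| .$$

**Theorem 4.3.** *Let $R,u\ge0$. Each of the following holds with probability at least $1-4e^{-u^2/2}$.*

*(a) If $m\ge CL(1+LR+u)^2$ and $\nu\lambda\le c$, then*
$$\operatorname{Lip}_R\le C\Big(\sqrt d+\lambda\big(\sqrt{d_{\rm out}}+LR+u\big)\Big).$$

*(b) Let $\gamma>0$ and $K:=\sqrt d+(L+1)R+u$. If $\varepsilon:=K\sqrt{L/m}+\nu(K+\sqrt{\log m})/\gamma\le c$, then*
$$\operatorname{Lip}_R\le(1+C\varepsilon)\,\gamma^L\Big(\sqrt d+\sqrt{d_{\rm out}}+(L+1)R+u\Big).$$

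### 4.3. Lower Bounds

**Theorem 4.4.** *(a) If $m\ge CL$ and $R\le\sqrt m$, then with probability at least $0.9$,*
$$\operatorname{Lip}_R\ge c\,\gamma^L\Big[\sqrt d+\lambda\big(\sqrt{d_{\rm out}}+LR\big)+LR\exp\big(c\,(L^3R^2/m)^{1/3}\big)\Big].$$

*(b) For $\delta\in(0,1/2]$ and $u\ge0$, with probability at least $1-CL/(\delta^2m)-e^{-u^2/2}$,*
$$\operatorname{Lip}_R\ge(1-\delta)^2\gamma^L\big(\sqrt{d-1}+(L+1)R-u\big).$$

Suppose that $\gamma=1$, as for tanh or ELU. Then part (a) matches Theorem 4.3(a) in all of $d,d_{\rm out},L,R,m$, and it matches Theorem 4.2 for bounded $\nu$.

Part (a) also shows that the width condition cannot be relaxed for bounded $\nu$. When $R=0$ and $d_{\rm out}=d$, a bound $\mathcal O(\sqrt d)$ forces $m\gtrsim Ld$. When $R>0$, a bound $\mathcal O(LR)$ forces $m\gtrsim L^3R^2$. In particular, take $R=d=d_{\rm out}=1$ and $m\asymp L^2\log L$, which the earlier lazy training theorem allows. For large $L$ we get $\operatorname{Lip}_R\ge\exp(c(L/\log L)^{1/3})$. Hence no bound polynomial in $L$ holds under the hypotheses of that theorem.

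For scalar outputs and any $\gamma>0$, part (b) shows that the coefficients of $\sqrt d$ and $R$ in Theorem 4.3(b) are exact. Finally, both occurrences of $\nu$ in $K_\star$ are needed, already with one hidden layer.

**Proposition 4.5.** *Let $L=d_{\rm out}=1$ and $\phi(s)=\sin(\beta s)/\beta$. Fix $d$, $R$ and $\nu\ge C$, and let $\Lambda=\nu\sqrt m/\beta$. Then*
$$\liminf_{m\to\infty}\mathbb P\Big(\operatorname{Lip}_R\ge c\big(\sqrt{d\log\nu}+R\nu\big)\Big)\ge0.9 .$$

## 5. Key Ideas and Proof Ingredients

### 5.1. Propagating Radius and Gaussian Width

Let $B_\ell$ be the set of all tangent vectors $v_\ell$, as the input, the direction and the perturbation vary. This set depends only on $W_1,\dots,W_\ell$, so the next layer is independent of it. The Lipschitz constant is at most about $w(B_L)+r(B_L)(\sqrt{d_{\rm out}}+R)$.

A Gaussian layer does not increase the expected Gaussian width, but it can add $w/\sqrt m$ to the radius. Summing these increments would require $m\gtrsim L^2w^2$. We instead introduce a potential that couples the two quantities inside one supremum. In it, the contributions of different layers are independent Gaussian vectors and add in squares. This yields the condition $m\gtrsim Lw^2$.

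### 5.2. Controlling the Activation Derivatives

A fixed diagonal contraction does not increase the potential. However, $D_\ell$ varies with the input and the perturbation. We therefore work on an input ball of radius about $\sqrt m/(L\beta)$ and compare $D_\ell$ with its unperturbed value at the center. The difference contributes only a small multiple of $K_\star/L$ to the Gaussian width in each layer. Covering the domain by such balls gives the term $\sqrt{d\log(e+\nu)}$.

## 6. Concluding Remarks

For bounded $\nu$, we have determined the worst-case order of the Lipschitz constant over the activation class, together with the width needed to reach it. Two questions remain. When $\nu$ and $L$ are both large, we do not know whether the factor $L$ inside $\nu$ is optimal. Below width $L^3R^2$, we have no upper bound matching the exponential rate in Theorem 4.4(a).

## A. Gaussian Comparison and Concentration

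**Theorem A.1.** (Boucheron et al., 2013, Theorems 3.20 and 5.5) *If $F$ is a $\kappa$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}F\le\kappa^2$ and $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2\kappa^2/2}$ for all real $s$.*

Consequently, $\mathbb P(F>\mathbb EF+\kappa s)\le e^{-s^2/2}$ for $s\ge0$, and $\|F-\mathbb EF\|_{L^q}\le C\kappa\sqrt q$ for $q\ge1$. Also, $\mathbb E\|g\|\ge\sqrt{n-1}$ in $\mathbb R^n$.

**Theorem A.2.** (Sudakov–Fernique; Adler & Taylor, 2007, Theorem 2.2.3) *Let $X,Y$ be almost surely bounded Gaussian processes with the same mean function. If $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.*

**Lemma A.3.** *Let $S\subset\mathbb R^n$ and $Z\subset\mathbb R^k$ be compact with $r(Z)\le\kappa$. Let $p$ and $b$ be continuous functions on $S$ and $Z$, and put $F(h)=\max_{z\in Z}[\langle z,h\rangle+b(z)]$. For independent standard Gaussian $G\in\mathbb R^{k\times n}$, $g\in\mathbb R^n$ and $g'\in\mathbb R^k$,*
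$$\mathbb E\sup_{v\in S}[p(v)+F(Gv)]\le\mathbb E\sup_{v\in S}\big[p(v)+F(\|v\|g')+\kappa\langle g,v\rangle\big].$$

*Proof.* Compare $\langle z,Gv\rangle$ with $\|v\|\langle g',z\rangle+\kappa\langle g,v\rangle$, after adding $p(v)+b(z)$ to both. Theorem A.2 applies because
$$\|zv^\top-z'v'^\top\|_{\rm F}^2-\big\|\|v\|z-\|v'\|z'\big\|^2=2\langle z,z'\rangle\big(\|v\|\|v'\|-\langle v,v'\rangle\big)\le\kappa^2\|v-v'\|^2.\qquad\square$$

Taking $F(h)=\|Dh\|$ for a fixed matrix $D$ gives Chevet's inequality
$$\mathbb E\,r(DGS)\le\|D\|_{\rm F}\,r(S)+\|D\|\,w(S). \tag{2}$$
Since $r(DGS)$ is $\|D\|r(S)$-Lipschitz in $G$, we also have
$$\|r(DGS)\|_{L^q}\le\|D\|_{\rm F}\,r(S)+\|D\|\big(w(S)+C\sqrt q\,r(S)\big). \tag{3}$$

The next statement is Theorem 5.5 of Dirksen (2015), with the $\gamma_2$-functional bounded by the Gaussian width through the majorizing measure theorem (Talagrand, 2014).

**Theorem A.4.** *Let $T\subset\mathbb R^n$ be compact with $0\in T$. Let $(Y_t)_{t\in T}$ be a continuous process with $Y_0=0$ whose increments have subgaussian norm $\|Y_s-Y_t\|_{\psi_2}\le\kappa\|s-t\|$. For independent copies $Y^{(1)},\dots,Y^{(N)}$, $q\ge1$ and $\bar w:=w(T)+\sqrt q\,r(T)$,*
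$$\Big\|\sup_{t\in T}\Big|\sum_{i\le N}\big((Y^{(i)}_t)^2-\mathbb EY_t^2\big)\Big|\Big\|_{L^q}\le C\kappa^2\big(\bar w^2+\sqrt N\,r(T)\,\bar w\big).$$

## B. Establishing Upper Bounds for the Lipschitz Constant

### B.1. The Potential

Let $\chi_j,\chi_j'$, $j\ge0$, be independent copies of $\|g\|/\sqrt m$ with $g\in\mathbb R^m$. Define nonnegative auxiliary variables, independent of the network, by $\alpha_0=1$, $\mu_0=0$ and
$$\alpha_{j+1}=\chi_j\alpha_j,\qquad \mu_{j+1}^2=(\chi_j'\mu_j)^2+\alpha_j^2/m .$$
Then $\mathbb E\alpha_j^2=1$, $\mathbb E\mu_j^2=j/m$ and $\mathbb E\alpha_j\ge(1-1/m)^{j/2}\ge1-j/m$. For a compact set $S$, let
$$\Phi_j(S):=\mathbb E_{\alpha_j,\mu_j,g}\sup_{v\in S}\Big[\mu_j\langle g,v\rangle+\max\{1,\alpha_j\|v\|\}\Big].$$

**Lemma B.1.** *Let $0\le j\le m$, and let $S\subset\mathbb R^n$ be compact with $0\in S$. Let $W=G/\sqrt m$ for a standard Gaussian $G\in\mathbb R^{m\times n}$.*

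*(i) We have $\Phi_j(S)\ge(1-j/m)r(S)$. If $r(S)\le1$, then $\Phi_j(S)\le1+\sqrt{j/m}\,(w(S)+2)$.*

*(ii) We have $\mathbb E\,w(WS)\le w(S)$ and*
$$\mathbb E\,\Phi_j(WS)\le\Phi_{j+1}(S)+\frac{w(S)^2+r(S)^2}{m}.$$

*(iii) Both $w(WS)$ and $\Phi_j(WS)$ are $2r(S)/\sqrt m$-Lipschitz functions of $G$ in the Frobenius norm.*

*Proof.* (i) For the lower bound, insert a point of maximal norm. For the upper bound, split the supremum and use $\mathbb E\mu_j\le\sqrt{j/m}$ and $\mathbb E|\alpha_j-1|\le(2-2\mathbb E\alpha_j)^{1/2}\le\sqrt{2j/m}$.

(ii) Condition on $g\in\mathbb R^m$. By rotation invariance of $G$, we may take $g=\sqrt m\,\chi_j'e_1$. Then $\langle g,Wv\rangle=\chi_j'\langle g_1,v\rangle$, where $g_1$ is the first row of $G$. Since $\mathbb E\chi_j'\le1$, the first claim follows.

Let $G'$ be $G$ with its first row replaced by an independent copy. Then $\|Gv\|^2\le\|G'v\|^2+\langle g_1,v\rangle^2$. Using $\sqrt{M^2+s^2}\le M+s^2/2$ for $M\ge1$, we get
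$$\max\{1,\alpha_j\|Wv\|\}\le\max\Big\{1,\frac{\alpha_j}{\sqrt m}\|G'v\|\Big\}+\frac{\alpha_j^2\langle g_1,v\rangle^2}{2m}.$$
Both variables $\sup_{v\in S}\langle\pm g_1,v\rangle$ are nonnegative, with second moment at most $w(S)^2+r(S)^2$. The last term therefore contributes at most $(w(S)^2+r(S)^2)/m$.

For the remaining terms, condition on $\alpha_j,\mu_j,\chi_j',g_1$ and put $\kappa=\alpha_j/\sqrt m$. We have
$$\max\{1,\kappa\|h\|\}=\max_{\|z\|\le\kappa}\big[\langle z,h\rangle+1-\|z\|/\kappa\big].$$
Lemma A.3, applied to $G'$, thus bounds their expected supremum by
$$\mathbb E\sup_{v\in S}\Big[\Big\langle\mu_j\chi_j'g_1+\frac{\alpha_j}{\sqrt m}g_2,\,v\Big\rangle+\max\{1,\alpha_j\chi_j\|v\|\}\Big],$$
where $g_2$ is a new standard Gaussian vector. Given the scalar variables, the vector in the inner product has the law of $\mu_{j+1}g$. Hence this expression equals $\Phi_{j+1}(S)$.

(iii) Use $\mathbb E_g\|(W-W')^\top g\|\le\|W-W'\|_{\rm F}$ and $\|(W-W')v\|\le r(S)\|W-W'\|_{\rm F}$, together with $\mathbb E\mu_j\le1$ and $\mathbb E\alpha_j\le1$. $\square$

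### B.2. Passing Through One Layer

In Appendices B.2, B.3 and C, each layer may have its own activation satisfying Assumption 3.1 with a common $\beta$. We omit the layer index on $\phi$.

Fix a center $x^\circ\in\mathbb R^d$ and scales $a>0$ and $\sigma\in(0,1]$. Let $x_\ell^\circ$ and $D_\ell^\circ$ be the values of $x_\ell$ and $D_\ell$ for input $x^\circ$ and $E=0$. Consider the deterministic compact index set
$$\mathcal T:=\{(x,y,E):\ \|x-x^\circ\|\le\sigma a,\ \|y\|\le\sigma,\ E\text{ admissible}\}$$
and the three families of sets
$$A_\ell:=\Big\{\frac{x_\ell(t)-x_\ell^\circ}{a}:t\in\mathcal T\Big\},\qquad B_\ell:=\{v_\ell(t):t\in\mathcal T\},\qquad O_\ell:=\Big\{0,\frac{x_\ell^\circ}{\|x^\circ\|}\Big\}.$$
If $x^\circ=0$, then $x^\circ_\ell=0$ and we put $O_\ell=\{0\}$. All these sets are compact, contain $0$, and depend only on $W_1,\dots,W_\ell$. Define
$$H_\ell:=\mathbb E_g\sup_{t\in\mathcal T}\big\langle g,(D_\ell(t)-D_\ell^\circ)W_\ell v_{\ell-1}(t)\big\rangle\ge0$$
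and
$$Z_\ell^A:=R\big(\|x^\circ_{\ell-1}\|/a+r(A_{\ell-1})\big),\qquad Z_\ell^B:=R\,r(B_{\ell-1})+H_\ell,\qquad Z_\ell^O:=0 .$$

**Lemma B.2.** *For $S\in\{A,B,O\}$, $1\le\ell\le L$, $0\le j\le L$ and every realization of the weights,*
$$w(S_\ell)\le w(W_\ell S_{\ell-1})+Z_\ell^S,\qquad \Phi_j(S_\ell)\le\Phi_j(W_\ell S_{\ell-1})+2\sqrt{L/m}\,Z_\ell^S .$$

*Proof.* We use two observations. First, a 1-Lipschitz map $F$ with $F(0)=0$ increases neither $w$ nor $\Phi_j$. Indeed, $\|F(h)\|\le\|h\|$, and Theorem A.2 applies with the mean function $\max\{1,\alpha_j\|h\|\}$.

Second, enlarging a subset of $\mathbb R^m$ to its $Z/\sqrt m$-neighborhood increases $w$ by at most $Z$. It increases $\Phi_j$ by at most $(\sqrt j+1)Z/\sqrt m\le2\sqrt{L/m}\,Z$.

The first observation settles $O$. Every point of $A_\ell$ lies within $Z_\ell^A/\sqrt m$ of $F(W_\ell A_{\ell-1})$, where
$$F(h)=\frac{\phi(W_\ell x^\circ_{\ell-1}+ah)-\phi(W_\ell x^\circ_{\ell-1})}{a}.$$
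The two observations together settle $A$.

Finally, $v_\ell$ lies within $R\,r(B_{\ell-1})/\sqrt m$ of $D_\ell h$, where $h=W_\ell v_{\ell-1}$. Use $\|D_\ell h\|\le\|h\|$ and
$$\langle g,D_\ell h\rangle=\langle g,D^\circ_\ell h\rangle+\langle g,(D_\ell-D_\ell^\circ)h\rangle.$$
The last term adds at most $H_\ell$ to the width and at most $\sqrt{j/m}\,H_\ell$ to the potential. The contraction $D_\ell^\circ$ does not depend on $t$, so Theorem A.2 removes it as before. $\square$

### B.3. A Bound on One Ball

**Proposition B.3.** *There is a universal $c_0\in(0,1)$ with the following property. Suppose that*
$$K\ge\max\Big\{1,\ \sigma\sqrt d+LR\Big(1+\frac{\|x^\circ\|}a\Big)\Big\},\qquad \eta:=K\sqrt{\frac Lm}\le c_0,\qquad \vartheta:=\frac{L\beta a}{\sqrt m}\le c_0. \tag{4}$$
*Let $\mathcal G_\ell$ be the event that $r(S_k)\le2$ and $w(S_k)\le4K$ for all $k\le\ell$ and $S\in\{A,B,O\}$. For $s\ge0$, with probability at least $1-7e^{-K^2}-e^{-s^2/2}$, the event $\mathcal G_L$ holds and*
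$$\sigma\|J_E(x)\|\le\sigma\sqrt d+LR+C(\vartheta+\eta)K+(1+C\eta)\big(\sqrt{d_{\rm out}}+R+s\big) \tag{5}$$
*for all admissible $E$ and all $x$ with $\|x-x^\circ\|\le\sigma a$.*

*Proof.* **Step 1: Concentration.** Fix a family $S$. Let $U_\ell$ be either of the sequences $w(W_\ell S_{\ell-1})$ and $\Phi_{L-\ell}(W_\ell S_{\ell-1})$, and put
$$M_\ell:=\mathbf 1_{\mathcal G_{\ell-1}}\big(U_\ell-\mathbb E[U_\ell\mid W_1,\dots,W_{\ell-1}]\big).$$
By Lemma B.1(iii) and Theorem A.1, $\exp(z\sum_{k\le\ell}M_k-8z^2\ell/m)$ is a supermartingale for every $z>0$. The maximal inequality, optimized over $z$, gives
$$\mathbb P\Big(\max_{\ell\le L}\sum_{k\le\ell}M_k>6\eta\Big)\le\exp\Big(-\frac{36\eta^2m}{32L}\Big)\le e^{-K^2}.$$
There are six such sequences. Next, apply Lemma C.1, Minkowski's inequality, and Markov's inequality with exponent $K^2$. Outside an event of probability at most $e^{-K^2}$,
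$$\sum_{\ell\le L}\mathbf 1_{\mathcal G_{\ell-1}}H_\ell\le C(\vartheta+\eta^2)K. \tag{6}$$
We discard these seven exceptional events.

**Step 2: Induction over the layers.** We have $r(S_0)\le1$ and $w(S_0)\le K$, so $\mathcal G_0$ holds. Suppose that $\mathcal G_{\ell-1}$ holds. For small $c_0$, (4) and (6) give $\sum_{k\le\ell}Z_k^S\le5K/2$ for each family. Summing the inequalities of Lemmas B.2 and B.1(ii) yields
$$w(S_\ell)\le w(S_0)+6\eta+\sum_{k\le\ell}Z_k^S\le4K \tag{7}$$
and
$$\Phi_{L-\ell}(S_\ell)\le\Phi_L(S_0)+\frac{L(16K^2+4)}m+6\eta+5\eta\le1+35\eta .$$
Here we used $\Phi_L(S_0)\le1+3\eta$, from Lemma B.1(i). Since $L/m\le\eta^2$, the same lemma gives
$$r(S_\ell)\le\frac{1+35\eta}{1-\eta^2}\le1+40\eta\le2,$$
provided that $c_0\le1/40$. Thus $\mathcal G_\ell$ holds, which closes the induction.

Inserting $r(B_k)\le1+40\eta$ and (6) into (7), we obtain
$$w(B_L)\le\sigma\sqrt d+LR+C(\vartheta+\eta)K .$$

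**Step 3: The output layer.** Put $G=\sqrt m\,W_{L+1}$. By (1), $\sigma\|J_E(x)\|\le r(GB_L)+R\,r(B_L)$. Condition on the hidden layers. By (2) and Theorem A.1, with probability at least $1-e^{-s^2/2}$,
$$r(GB_L)\le w(B_L)+r(B_L)\big(\sqrt{d_{\rm out}}+s\big).$$
This proves (5). $\square$

### B.4. Proof of Theorems 4.1(a) and 4.2

Take $\sigma=1$ and $a=c_0\Lambda/(1+\nu)$, so that $\vartheta\le c_0$. The input ball contains an $a$-net of size $N\le(1+2\Lambda/a)^d$, and $\log N\le Cd\log(e+\nu)$. Every net point satisfies $\|x^\circ\|/a\le(1+\nu)/c_0$.

Let $K$ be a large universal multiple of $K_\star$. Then the first condition in (4) holds at every net point, and $K^2\ge\log N+u^2+1$. The width assumption gives $\eta\le c_0$.

Apply Proposition B.3 at every net point with $s=\sqrt2K$. The right side of (5) is at most $C(K_\star+\sqrt{d_{\rm out}})$. The total failure probability is at most $8Ne^{-K^2}\le3e^{-u^2}$. $\square$

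### B.5. Proof of Theorem 4.3

**Part (a).** Take $x^\circ=0$, $\sigma=c_0/(2\lambda)$, $a=\Lambda/\sigma$ and $K=\sigma\sqrt d+1+LR+u$. The assumptions give
$$\eta\le c_0/2+(1+LR+u)\sqrt{L/m}\le c_0,\qquad\vartheta=2\nu\lambda/c_0\le c_0.$$
Apply (5) with $s=u$ and divide by $\sigma$. The failure probability is at most $7e^{-1-u^2}+e^{-u^2/2}\le4e^{-u^2/2}$.

**Part (b).** We modify the activation outside the range that the network uses. Put
$$s_0=\sqrt{2K^2+2\log(2mL)},\qquad b=\frac{\Lambda(4K+2s_0+2R)}{\sqrt m},\qquad\hat\gamma=\min\{1,\gamma+\beta b\}.$$
Since $L\le m$, we have $L\beta b/\gamma\le C\varepsilon$. Hence $\hat\gamma^L\le(1+C\varepsilon)\gamma^L$.

Define $\hat\phi$ by setting $\hat\phi(0)=0$ and taking as its derivative $\phi'$ clipped to $[-\hat\gamma,\hat\gamma]$. Then $\hat\phi=\phi$ on $[-b,b]$. The activations $\phi_\ell(s):=\hat\gamma^{-\ell}\hat\phi(\hat\gamma^{\ell-1}s)$ satisfy Assumption 3.1 with smoothness $\beta/\gamma$. If $x_\ell$ are the post-activations of the network built from the $\phi_\ell$, then those of the $\hat\phi$-network are $\hat\gamma^\ell x_\ell$.

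Apply Proposition B.3 to the $\phi_\ell$-network with $x^\circ=0$, $\sigma=1$, $a=\Lambda$ and $s=u$. Since $\eta+\vartheta\le\varepsilon$, it gives the claimed bound for the $\hat\phi$-network.

It remains to identify this network with the original one. Condition on $W_1,\dots,W_{\ell-1}$ in $\mathcal G_{\ell-1}$. For each row $X$ of $\sqrt m\,W_\ell$, Theorem A.1 gives
$$\sup_{z\in A_{\ell-1}}|\langle X,z\rangle|\le4K+2s_0$$
except with probability $2e^{-s_0^2/2}$. Summed over all rows and layers, these probabilities total $e^{-K^2}$. Moreover, $\|E_\ell x_{\ell-1}\|\le2R\Lambda/\sqrt m$.

Outside the exceptional events, all pre-activations of the $\hat\phi$-network therefore lie in $[-b,b]$, for every input in the ball and every admissible $E$. By induction over the layers, it coincides there with the $\phi$-network. The total failure probability is at most $8e^{-K^2}+e^{-u^2/2}\le4e^{-u^2/2}$. $\square$

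### B.6. Proof of Theorem 4.1(b)

Let $E=0$, $p=4d+u^2$ and $\kappa=\sqrt{1+2p/m}$. The formula for even moments shows that the length of a standard Gaussian vector in $\mathbb R^n$ has $L^q$ norm at most $\sqrt{n+q}$. Thus a hidden layer multiplies the $L^p$ or $L^{2p}$ norm of the length of an independent vector by at most $\kappa$.

For two inputs $x,x'$ and a common direction $y$ with $\|y\|\le1$,
$$v_L-v_L'=\sum_{\ell=1}^LD_LW_L\cdots D_{\ell+1}W_{\ell+1}\,(D_\ell-D_\ell')W_\ell v'_{\ell-1}.$$
The vector $(D_\ell-D'_\ell)W_\ell v'_{\ell-1}$ has length at most $\beta\|W_\ell(x_{\ell-1}-x'_{\ell-1})\|\,\|W_\ell v'_{\ell-1}\|$. By Cauchy–Schwarz, each summand has $L^p$ norm at most $\beta\kappa^{2L}\|x-x'\|$.

Put $M=\sqrt{d_{\rm out}+p}\,e^{2Lp/m}$. The process $V(x,y)=J_0(x)y$, indexed by $\|x\|\le\Lambda$ and $\|y\|\le1$, has $L^p$ norm at most $M$. Its increments have $L^p$ norm at most $2M\rho$, where $\rho=\max\{L\beta\|x-x'\|,\|y-y'\|\}$.

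For $j\ge0$, the index set has a $2^{-j}$-net for $\rho$ of size $N_j\le(1+L\beta\Lambda)^d(3\cdot2^j)^{2d}$. Link each net point to a nearest point of the previous net. The maximum of $N_j$ variables has $L^p$ norm at most $N_j^{1/p}$ times the largest of their $L^p$ norms. Since $V$ is continuous and $p\ge4d$,
$$\|\operatorname{Lip}_0\|_{L^p}\le4M\sum_{j\ge0}2^{-j}N_j^{1/p}\le CM(1+L\beta\Lambda)^{1/4}.$$
Markov's inequality completes the proof. $\square$

## C. Perturbation Analysis

This appendix bounds the term $H_\ell$ of Appendix B.2.

**Lemma C.1.** *Assume the first condition in (4) and $K^2\le m$, and put $q=K^2$. For fixed $W_1,\dots,W_{\ell-1}$ in $\mathcal G_{\ell-1}$,*
$$\|H_\ell\|_{L^q(W_\ell)}\le C(\vartheta+\eta^2)K/L .$$

*Proof.* Write $W=W_\ell$, $A=A_{\ell-1}$ and $B=B_{\ell-1}$. Both sets have radius at most $2$ and width at most $4K$. Let $\tau=\sqrt m/K$, and let $\bar g$ be $g$ with its coordinates clipped to $[-\tau,\tau]$. With $D'(t)=\operatorname{diag}\phi'(Wx_{\ell-1}(t))$ and $v=v_{\ell-1}(t)$, we split
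$$\langle g,(D_\ell-D_\ell^\circ)Wv\rangle=\langle g-\bar g,(D_\ell-D_\ell^\circ)Wv\rangle+\langle\bar g,(D_\ell-D')Wv\rangle+\langle\bar g,(D'-D_\ell^\circ)Wv\rangle .$$
Applying $\mathbb E_g\sup_t$ to the three terms gives $H_\ell\le I_1+I_2+I_3$. Each $I_i$ is nonnegative, because $y=0$ is allowed.

**First term.** Since $(|g_i|-\tau)_+\le g_i^4/\tau^3$, we have $\mathbb E\|g-\bar g\|\le C\sqrt m/\tau^3=CK^3/m$. Moreover, $\|D_\ell-D_\ell^\circ\|\le2$, and (3) gives $\|r(WB)\|_{L^q}\le C$. Hence
$$\|I_1\|_{L^q}\le CK^3/m=C\eta^2K/L .$$

**Second term.** Smoothness and (4) give
$$\|D_\ell-D'\|_{\rm F}\le\beta\|E_\ell x_{\ell-1}\|\le\frac{2\beta R(\|x^\circ\|+a)}{\sqrt m}\le\frac{2\vartheta K}{L^2}.$$
By Cauchy–Schwarz, $I_2\le2\vartheta KL^{-2}\,\mathbb E_g\,r(\operatorname{diag}(\bar g)WB)$. For fixed $g$, (3) bounds the $L^q$ norm of this radius by $(2\|g\|+C\tau K)/\sqrt m$, whose mean is at most $C$. Minkowski's inequality gives $\|I_2\|_{L^q}\le C\vartheta K/L$.

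**Third term.** Let $X_1,\dots,X_m$ be the rows of $\sqrt m\,W$. For $z\in A$, define
$$\psi_z(X):=\frac{\sqrt m}{\beta a}\Big[\phi'\Big(\frac{\langle X,x^\circ_{\ell-1}+az\rangle}{\sqrt m}\Big)-\phi'\Big(\frac{\langle X,x^\circ_{\ell-1}\rangle}{\sqrt m}\Big)\Big].$$
Then $\psi_0=0$ and $|\psi_z(X)-\psi_{z'}(X)|\le|\langle X,z-z'\rangle|$. Furthermore,
$$I_3\le\frac{\beta a}m\,\mathbb E_g\sup_{(z,v)\in A\times B}\sum_{i=1}^m\bar g_i\,\psi_z(X_i)\langle X_i,v\rangle .$$

Let $X$ be standard Gaussian and let $\varsigma$ be an independent random sign. Consider the processes $Y^\pm_{(z,v)}=\varsigma\psi_z(X)\pm\langle X,v\rangle$. Both satisfy the assumptions of Theorem A.4 with a universal $\kappa$. Their index set $A\times B$ has radius at most $3$ and width at most $8K$. They have equal second moments, and
$$(Y^+)^2-(Y^-)^2=4\varsigma\psi_z(X)\langle X,v\rangle.$$
For independent random signs $\varsigma_i$ and every fixed $I\subset\{1,\dots,m\}$, we conclude that
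$$\Big\|\sup_{A\times B}\Big|\sum_{i\in I}\varsigma_i\psi_z(X_i)\langle X_i,v\rangle\Big|\Big\|_{L^q}\le C\big(K^2+K\sqrt{|I|}\big). \tag{8}$$

Now write $\bar g_i=\varsigma_i\int_0^\tau\mathbf 1\{|g_i|>s\}\,ds$, where $\varsigma_i=\operatorname{sign}g_i$ is independent of $|g_i|$. The set $I_s=\{i:|g_i|>s\}$ satisfies $\mathbb E\sqrt{|I_s|}\le\sqrt{2m}\,e^{-s^2/4}$. We use Minkowski's inequality in $s$ and in the moduli $|g_i|$, Jensen's inequality in the signs, and then (8). This gives
$$\|I_3\|_{L^q}\le\frac{C\beta a}m\int_0^\tau\big(K^2+K\sqrt m\,e^{-s^2/4}\big)\,ds\le\frac{C\beta aK}{\sqrt m}=\frac{C\vartheta K}L .\qquad\square$$

## D. Establishing Lower Bounds

### D.1. Proof of Theorem 4.4

Put $\omega=R/\sqrt m$. Since $\phi(0)=0$, all pre-activations vanish at $x=0$. Therefore
$$\operatorname{Lip}_R\ge\gamma^L\sqrt m\sup_{E\text{ admissible}}\|(W_{L+1}+E_{L+1})\cdots(W_1+E_1)\|. \tag{9}$$

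**Step 1: A change of coordinates.** Let $n_0=d$, $n_1=\dots=n_L=m$ and $n_{L+1}=d_{\rm out}$. Let $\widehat W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ have first row $\chi_\ell e_1^\top$, where $\chi_\ell\ge0$ and $m\chi_\ell^2$ is chi-squared with $n_{\ell-1}$ degrees of freedom. Its other rows have $\mathcal N(0,1/m)$ entries. Let $Q_\ell$ be Haar orthogonal matrices of size $n_\ell$. Take all these variables independent.

The matrix $\widehat W_\ell Q_{\ell-1}^\top$ has independent $\mathcal N(0,1/m)$ entries. It is independent of $(Q_k)_{k\ge\ell}$ and $(\widehat W_k)_{k>\ell}$. Hence the matrices $Q_\ell\widehat W_\ell Q_{\ell-1}^\top$ have the same joint law as the $W_\ell$. The supremum in (9) is invariant under these rotations, so we may replace $W_\ell$ by $\widehat W_\ell$.

**Step 2: An exact recursion.** Start from $v_0=e_1$, and choose
$$E_\ell=\omega\,e_1v_{\ell-1}^\top/\|v_{\ell-1}\|,\qquad v_\ell=(\widehat W_\ell+E_\ell)v_{\ell-1}.$$
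This perturbation is admissible. The almost surely positive numbers $p_\ell=\langle e_1,v_\ell\rangle$ and $\rho_\ell=\|v_\ell\|$ satisfy
$$p_\ell=\chi_\ell p_{\ell-1}+\omega\rho_{\ell-1},\qquad\rho_\ell^2=p_\ell^2+(\chi_\ell'\rho_{\ell-1})^2 . \tag{10}$$
Since $v_{\ell-1}$ is independent of $\widehat W_\ell$, the variables $m(\chi'_\ell)^2$ are independent and chi-squared with $n_\ell-1$ degrees of freedom.

Fix $\delta\in(0,1/2]$ and put $\kappa=1-\delta$. We may assume $L/m\le\delta^2/2$, since otherwise the probability estimate below is vacuous. Consider either of the sequences $(\chi_\ell^2)_{2\le\ell\le L+1}$ and $((\chi'_\ell)^2)_{1\le\ell\le L}$. Its partial products, normalized to have mean one, form a martingale with final variance at most $(1+\frac2{m-1})^L-1\le CL/m$.

By Doob's inequality, with probability at least $1-CL/(\delta^2m)$, both martingales stay within $\delta/2$ of one. Every product of consecutive terms of either sequence is then at least
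$$(1-L/m)\,\frac{1-\delta/2}{1+\delta/2}\ge\kappa^2.$$
On this event, unrolling (10) gives
$$p_\ell\ge\kappa\Big(\chi_1+\omega\sum_{k=0}^{\ell-1}\rho_k\Big)\quad(1\le\ell\le L+1),\qquad\rho_\ell\ge s_\ell:=\kappa\Big(1+\sum_{k=1}^\ell p_k^2\Big)^{1/2}\quad(0\le\ell\le L). \tag{11}$$
Moreover, by (9) and (10),
$$\operatorname{Lip}_R\ge\gamma^L\sqrt m\,\max\{p_{L+1},\ \chi'_{L+1}\rho_L\}. \tag{12}$$

**Step 3: Part (b).** Since $\rho_k\ge\kappa$, we have $\sqrt m\,p_{L+1}\ge\kappa^2(\sqrt m\,\chi_1+(L+1)R)$. By Theorem A.1, $\sqrt m\,\chi_1\ge\sqrt{d-1}-u$ with probability at least $1-e^{-u^2/2}$. This proves (b).

**Step 4: Part (a).** Take $\delta=1/2$. For suitable constants, with probability at least $0.9$, we have (11) together with $\sqrt m\,\chi_1\ge c\sqrt d$ and $\sqrt m\,\chi'_{L+1}\ge c\sqrt{d_{\rm out}-1}$. Put $\ell_0=\lceil L/2\rceil$. Since $s_\ell$ is nondecreasing, (11) and (12) imply
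$$\operatorname{Lip}_R\ge c\,\gamma^L\Big(\sqrt d+s_{\ell_0}\big(LR+\sqrt{d_{\rm out}-1}\big)\Big).$$
Every $p_k$ with $k\ge1$ is at least $c\sqrt{d/m}$, so $s_{\ell_0}\ge c\lambda$. Since $\lambda\le2\sqrt d$, we may replace $d_{\rm out}-1$ by $d_{\rm out}$ in the resulting bound. This gives the first two terms of (a).

For the exponential term, assume $\omega>0$ and let $n=\lceil4\omega^{-2/3}\rceil\le5\omega^{-2/3}$. Suppose that $\ell+2n\le L$. By (11), $p_k\ge\omega ns_\ell/2$ for $\ell+n<k\le\ell+2n$. Hence
$$s_{\ell+2n}^2\ge\frac{\omega^2n^3}{16}\,s_\ell^2\ge4s_\ell^2 .$$
Iterating from $s_0=1/2$ gives $s_{\ell_0}\ge\frac14\,2^{L\omega^{2/3}/20}$. Since $L\omega^{2/3}=(L^3R^2/m)^{1/3}$, the proof is complete. $\square$

### D.2. Proof of Proposition 4.5

Let $X_i$ be the rows of $\sqrt m\,W_1$ and let $b_i$ be the entries of $\sqrt m\,W_2$. It suffices to bound $\operatorname{Lip}_R$ from below by each of the two terms separately.

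**The logarithmic term.** For $\|\xi\|\le\nu$,
$$\partial_1f_0(\sqrt m\,\xi/\beta)=m^{-1/2}\sum_ib_iX_{i1}\cos\langle X_i,\xi\rangle .$$
This process has covariance $\frac12(k(\xi-\xi')+k(\xi+\xi'))$, where $k(\zeta)=(1-\zeta_1^2)e^{-\|\zeta\|^2/2}$. Note that $|k(\zeta)|\le0.01$ for $\|\zeta\|\ge4$.

Choose a $4$-separated set of at least $(\nu/16)^d$ points in the ball with center $\nu e_1/2$ and radius $\nu/4$. On this finite set, the central limit theorem gives a Gaussian limit. Its variances lie in $[0.49,0.51]$ and its covariances are at most $0.01$. By Sudakov's minoration and Theorem A.1, its maximum exceeds $c\sqrt{d\log\nu}$ with probability at least $0.95$ when $\nu\ge C$.

**The linear term.** Let $F(s)=s\cos(\nu s)$ and $\varsigma_i=\operatorname{sign}(b_iF'(X_{i1}))$. The perturbation $E_1=(R/m)\varsigma e_1^\top$, $E_2=0$ is admissible, and
$$2\operatorname{Lip}_R\ge\partial_1f_E(\Lambda e_1)-\partial_1f_0(\Lambda e_1)=m^{-1/2}\sum_ib_i\big[F(X_{i1}+\varsigma_iR/\sqrt m)-F(X_{i1})\big].$$
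We have $|F''(s)|\le2\nu+\nu^2|s|$. By Taylor's formula and the law of large numbers, the right side converges in probability to $R\,\mathbb E|b_1|\,\mathbb E|F'(X_{11})|$. Finally,
$$\mathbb E|F'(X_{11})|\ge\nu\,\mathbb E\big[|X_{11}|\sin^2(\nu X_{11})\big]-1\ge c\nu$$
for $\nu\ge C$, by the Riemann–Lebesgue lemma. $\square$
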